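# There and Back Again: Representational Drift in λ-Balanced Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that relearns an old task can recover its behaviour without recovering the tuning of its neurons. For two-layer linear networks with λ-balanced weights, the known exact solutions determine the network function, the representational similarity and the Neural Tangent Kernel, but leave a rotation of the hidden layer undetermined. We ask what happens to this rotation when training returns to an earlier task. For every λ and almost every family of tasks that can be learned from one another, two alternating tasks rotate the hidden layer forever. Three tasks generate a dense set of rotations, and a random task order makes the orientation of the layer uniformly distributed in the limit. Reflections are possible exactly in the delayed rich regime. We give the rotation in closed form for square tasks with flat spectra. In the lazy limit, a cyclic task order produces drift after order $\lambda^2$ switches, and a random order after order $\lambda^4$.

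## 1 Introduction

Brains and artificial networks can keep a behaviour fixed while the neurons that produce it change their tuning. This *representational drift* is often modelled as the effect of noise on a trained network (Pashakhanloo & Koulakov, 2023). Simulations show that learning other tasks also produces it (Si & Qin, 2026). We study the second mechanism in a model where it can be computed.

**The missing rotation.** Dominé et al. (2025) solve gradient flow for two-layer linear networks with $W_2^TW_2-W_1W_1^T=\lambda I$. Their Theorem 5.2 recovers the weights up to a time-dependent orthogonal transformation of the hidden layer. On a single task, this transformation looks like a choice of coordinates.

It becomes observable when the network learns a task, learns others, and returns to the first. Every quantity in their solution is then restored, and the old and new hidden layers can be compared neuron by neuron. *Do the neurons return as well, and if not, where can they go?*

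**Our contributions.**

- We determine the closed group of transformations that a generic family of tasks produces, for all λ and for square, funnel and inverted-funnel networks (Section 4).
- We derive a closed form across the rich and lazy regimes, and the leading-order drift and its diffusion limit in the lazy regime (Section 5).
- We apply these results to continual, reversal and transfer learning (Section 6).

## 2 Related Work

**Linear networks.** The Riccati solution of Fukumizu (1998), which is related to Oja's flow (Yan et al., 1994), was extended by Tarmoun et al. (2021), Braun et al. (2022) and Dominé et al. (2025). Martin et al. (2026) take its high-dimensional limit. The delayed rich regime was identified by Kunin et al. (2024). The Riccati solutions describe Gram matrices, which do not see hidden rotations.

Marcotte et al. (2023) show that the imbalance accounts for all data-independent conservation laws, and Nguyen & Montúfar (2026) observe that these laws do not determine the minimizer. This leaves room for drift. It does not say whether training on a fixed set of tasks causes any, or how much.

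**Representational drift.** Pashakhanloo & Koulakov (2023) compute the rotational diffusion caused by small SGD fluctuations. Braun et al. (2025) study random walks on the solution manifold. Ger & Barak (2026) examine an A–B–A protocol in low-rank recurrent networks through rotation-invariant overlaps. We treat full-batch training on tasks that may be far apart.

**Geometric phases.** The trajectories below obey the parallel transport rule of Uhlmann (1986), so the rotation is a geometric phase in the sense of Pancharatnam (1956) and Berry (1984). Abdelgalil & Georgiou (2024) show, in Gaussian optimal transport, that this rule yields every rotation when the loop of covariances can be chosen freely. Here learning dictates the paths, and only finitely many tasks are available. Our arguments on compact groups use ideas of Auerbach (1934), Kawada & Itô (1940) and Brin (1975).

## 3 Preliminaries

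The network computes $x\mapsto Wx$, where $W=W_2W_1$, $W_1\in\mathbb R^{N_h\times N_i}$ and $W_2\in\mathbb R^{N_o\times N_h}$. We identify a task with its input-output correlation matrix $\Sigma$. For whitened inputs and unit time constant, gradient flow on the squared error is

$$\dot W_1=W_2^TE,\qquad \dot W_2=EW_1^T,\qquad E=\Sigma-W. \tag{1}$$

Let $Q=\begin{pmatrix}W_1^T\\W_2\end{pmatrix}$. The matrix $QQ^T$ determines the function, the representational similarity matrices and the Neural Tangent Kernel (NTK). An orthogonal transformation of the hidden layer replaces $Q$ by $QR$. It preserves $QQ^T$ and commutes with (1).

We write $\|\cdot\|$ for the operator norm and $\mathrm{Rot}(\alpha)$ for the planar rotation by $\alpha$. We also set

$$U\wedge V=\tfrac12(UV^T-VU^T),\qquad \mathrm{polar}(S)=S(S^TS)^{-1/2}.$$

## 4 Exact Drift of the Hidden Layer

**Assumptions.** We keep the setting of Dominé et al. (2025).

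- **A1.** Every task has whitened inputs.
- **A2.** Initially $W_2^TW_2-W_1W_1^T=\lambda I$. Equation (1) preserves this on every task.
- **A3.** $N_h=\min(N_i,N_o)$.

The *layer swap* $(W_1,W_2,\Sigma,\lambda)\mapsto(W_2^T,W_1^T,\Sigma^T,-\lambda)$ preserves (1). We may therefore assume

$$m:=N_i\ \ge\ N_h=N_o=:n.$$

We call the case $\lambda<0$, $m>n$ *delayed rich*, after its behaviour at large $|\lambda|$. For square networks, the swap transfers results from $\lambda>0$ to $\lambda<0$.

**Lemmas and definitions.** Call an $n\times m$ matrix $W$ *regular* if $\lambda>0$ or $W$ has rank $n$. For regular $W$, define

$$\Lambda_W=\big(WW^T+\tfrac{\lambda^2}{4}I\big)^{1/2},\quad N_W=\big(\Lambda_W+\tfrac\lambda2I\big)^{1/2},\quad K_W=W^TN_W^{-2},\quad Q_W=\begin{pmatrix}K_W\\I\end{pmatrix}N_W.$$

The first assertion of the next lemma is the factorization of Dominé et al., written without a choice of singular vectors.

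**Lemma 4.1.** *The λ-balanced networks with regular function $W$ are exactly $Q=Q_WR$ with $R\in O(n)$. While $W(t)$ is regular, $\dot R=\omega R$, where the skew matrix $\omega$ is determined by*

$$N_W\,\omega+\omega N_W=EW^TN_W^{-1}-N_W^{-1}WE^T. \tag{2}$$

We call $R$ the *hidden frame*. Two regular tasks are *compatible* if

$$d(A,B):=\det(I+K_B^TK_A)\ne0.$$

This relation is symmetric.

**Lemma 4.2.** *Let $A,B$ be regular, and train $Q_AR$ on $B$. Then $W(t)\to B$ if and only if $A,B$ are compatible. In that case*

$$Q(t)\to Q_B\,T_{BA}R,$$

*where $T_{BA}\in O(n)$ is real analytic in $(A,B)$ and $\det T_{BA}=\operatorname{sgn}d(A,B)$. For $\lambda>0$, all pairs are compatible.*

Fix pairwise compatible tasks $\Sigma_1,\dots,\Sigma_p$. Consider a sequence of these tasks that starts and ends at $\Sigma_1$, with each trained to convergence. It restores $QQ^T$ and multiplies the hidden frame by a product of the matrices $T$. The closure of the set of these products is a closed subsemigroup of $O(n)$, and hence a group. We call it the *drift group* $\mathcal G$.

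By *random order* we mean independent draws from a fixed distribution that gives each task positive probability.

**Main theorem.**

**Theorem 4.3.** *Let $n\ge2$ and $\lambda\in\mathbb R$. The following hold for Lebesgue-almost every family of $p$ pairwise compatible tasks.*

1. *If $p=2$, then $\mathcal G$ is a maximal torus of $SO(n)$. In particular, no number of alternations restores the hidden layer.*
2. *If $p\ge3$, then $\mathcal G=O(n)$ when some three tasks satisfy $d(A,B)\,d(B,C)\,d(C,A)<0$, and $\mathcal G=SO(n)$ otherwise.*
3. *Under random order, the transformation accumulated by the $k$th return to $\Sigma_1$ converges in law to Haar measure on $\mathcal G$. For $p\ge3$, its mean tends to zero exponentially.*

*The sign condition in part 2 holds on a nonempty open set of families in the delayed rich case, and never holds otherwise.*

Two tasks suffice because different components of the error relax at different rates. The path from $B$ to $A$ therefore differs from the reversed path from $A$ to $B$, and the two enclose an area. Lemma B.1 computes the resulting rotation for nearby tasks. The lemmas above are proved in Appendix A and the theorem in Appendix B.

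**Finite training time.** For $\lambda>0$, the effect does not require training to convergence.

**Theorem 4.4.** *Let $n\ge2$, $p\ge3$, $\lambda>0$ and $0<\ell<\infty$. Present $p$ tasks in random order, each for time $\ell$, and let $R_k$ be the hidden frame after $k$ presentations. For almost every family of tasks and every λ-balanced initialization, $R_kR_0^T$ converges in law to Haar measure on $SO(n)$.*

## 5 Rich and Lazy Drift

We now examine how the amount of drift depends on λ. Proofs are in Appendix C.

**Tasks with flat spectra.** For $s>0$, set

$$\chi_s=\frac{s}{\sqrt{s^2+\lambda^2/4}+\lambda/2}.$$

**Theorem 5.1.** *Let $A=aO_A$ and $B=bO_B$ be compatible, where $a,b>0$ and $O_A,O_B$ have orthonormal rows. Suppose that $C=O_BO_A^T$ is normal, as it always is in a square network. Then*

$$T_{BA}=\mathrm{polar}(I+\chi_a\chi_bC).$$

For these tasks $T_{AB}=T_{BA}^T$, so drift requires at least three of them.

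**The impact of the architecture.** Let $m=3$ and $n=2$. Parallel transport a tangent frame of the unit sphere around a geodesic triangle with area $\alpha$ and sides shorter than $\pi/2$. Let the rows of $O_0,\dots,O_3$ be the successive frames, oriented so that $O_0=\mathrm{Rot}(\alpha)O_3$.

Train along $sO_0\to sO_1\to sO_2\to sO_3\to sO_0$. In the first three steps, $C$ is symmetric positive definite and $T=I$. In the last step $C=\mathrm{Rot}(\alpha)$. The hidden frame therefore turns by exactly

$$\arg\big(1+\chi_s^2e^{i\alpha}\big).$$

This angle tends to $0$ in the lazy limit $\lambda\to\infty$. It equals $\alpha/2$ in the rich case $\lambda=0$, and tends to $\alpha$ in the delayed rich limit $\lambda\to-\infty$. A large imbalance can thus suppress or increase drift, depending on its sign.

**The lazy limit.** Define the commutator

$$\beta(A,B)=\tfrac14\big[AA^T+BB^T,\ AB^T+BA^T\big].$$

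**Theorem 5.2.** *If $\lambda>0$ and $\|A\|,\|B\|\le s$, then $\|T_{BA}-I\|\le4s^2/\lambda^2$. For fixed $A,B$, as $\lambda\to\infty$,*

$$T_{BA}=I+\frac{B\wedge A}{\lambda^2}+O(\lambda^{-4}),\qquad T_{AB}T_{BA}=I+\frac{\beta(A,B)}{\lambda^4}+O(\lambda^{-6}).$$

At any width, an order-one rotation therefore needs at least order $\lambda^2/s^2$ switches. A repeated cycle attains the order $\lambda^2$ whenever $\sum_j\Sigma_{j+1}\wedge\Sigma_j\ne0$. Random order is slower.

**Theorem 5.3.** *Present finitely many fixed tasks in random order, each to convergence. Start at the first drawn task with $R_0=I$. Let $\Sigma,\Sigma'$ be independent draws, and put $\xi=\Sigma-\mathbb E\Sigma$ and $\xi'=\Sigma'-\mathbb E\Sigma$. For each $\sigma\ge0$, as $\lambda\to\infty$, the frame $R_{\lfloor\sigma\lambda^4\rfloor}$ converges in law to the solution $\mathsf R_\sigma$ of the Stratonovich equation*

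$$d\mathsf R_\sigma=\Big(\circ\, d\mathsf B_\sigma+\tfrac12\,\mathbb E\beta(\Sigma,\Sigma')\,d\sigma\Big)\mathsf R_\sigma,\qquad \mathsf R_0=I.$$

*Here $\mathsf B$ is a Brownian motion on skew matrices whose covariance at time one is that of $\xi\wedge\xi'$.*

Throughout this process, $W_2W_2^T=\lambda I+O(\lambda^{-1})$ and $W_1^TW_1=O(\lambda^{-1})$. The relative change of the NTK stays $O(\lambda^{-2})$ forever, while the weights can move by an amount comparable to their norm.

## 6 Applications

**Continual learning.** When the intervening tasks can be chosen, a bounded number of them controls the hidden frame.

**Corollary 6.1.** *Let $\lambda>0$. For every task $A$ and every $R\in SO(n)$, there are five intervening tasks after which relearning $A$ multiplies the hidden frame by exactly $R$.*

The construction is in Appendix D.

**Reversal learning.** Let $m=n=2$, and reverse a task gradually, twice, through the tasks $s\,\mathrm{Rot}(2\pi j/p)$ for $j=0,\dots,p$, with $p\ge3$. By Theorem 5.1, the hidden frame turns by

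$$p\arg\big(1+\chi_s^2e^{2\pi i/p}\big)\ \xrightarrow{\ p\to\infty\ }\ \pi\Big(1-\frac{\lambda}{\sqrt{\lambda^2+4s^2}}\Big).$$

The limit has the form of Berry's phase for a spin one-half. At $\lambda=0$ the angle is $\pi$ for every $p\geq 3$, so the task returns with the sign of every weight reversed.

**Transfer learning.** Fit a readout $w$ to the hidden layer $W_1$ at task $\Sigma_1$ and freeze it. Then train as in Theorem 4.3(3) with $p\ge3$. At successive returns, the hidden layer is asymptotically uniformly rotated. The expected mean squared change of the readout's output therefore tends to

$$\|W_1^Tw\|^2+\frac{\|w\|^2\,\|W_1\|_F^2}{n}.$$

This exceeds the error of predicting zero, although the representational similarity matrices are exactly those on which the readout was fitted.

## 7 Discussion

The orthogonal factor left open by the λ-balanced solutions records the order in which tasks were learned. Generically, three tasks can move it arbitrarily close to any rotation. The imbalance sets the speed of this motion and, together with the architecture, whether reflections can occur.

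The results concern gradient flow under A1–A3. For general spectra, we characterize $T_{BA}$ by a linear differential equation and do not obtain a closed form. We have not proved Theorem 4.4 at $\lambda=0$ or in the delayed rich case. An imbalance that is not a multiple of the identity breaks the rotational symmetry, and its effect on drift is a natural next question.

## Appendix A Preliminaries

### A.1 Proof of Lemma 4.1

Drop the subscript $W$. For $P=W_2W_2^T$, balance gives $WW^T=P^2-\lambda P$. The square matrix $W_2$ is invertible: for $\lambda>0$ because $W_2^TW_2\succeq\lambda I$, and otherwise because $W$ has rank $n$. Solving the quadratic gives $P=N^2$, since the other root is nonpositive. Thus $W_2=NR$ and $W_1=R^TN^{-1}W$ with $R$ orthogonal.

Conversely, $Q_W$ has function $W$, and it is λ-balanced because $N^{-1}WW^TN^{-1}=N^2-\lambda I$.

The equation for $\dot W_2$ becomes $\dot N+N\omega=EW^TN^{-1}$. Subtracting its transpose gives (2). ∎

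The same formulas give

$$Q_W^TQ_W=2\Lambda,\qquad I-K^TK=\lambda N^{-2},\qquad \dot W=N^2E+EW^TN^{-2}W. \tag{3}$$

The singular values of $K$ are therefore all below one for $\lambda>0$, equal to one for $\lambda=0$, and above one for $\lambda<0$. For $\lambda\ne0$, the map $W\mapsto K_W$ is an analytic diffeomorphism from the regular matrices onto the matrices with the corresponding property. Its inverse is $K\mapsto\lambda(I-K^TK)^{-1}K^T$.

### A.2 Proof of Lemma 4.2

Assume $R=I$ and write $\Lambda=\Lambda_B$.

**Solution for the weights.** Using balance, (1) becomes

$$\dot Q=FQ-\tfrac12QQ^TQ,\qquad F=\begin{pmatrix}-\frac\lambda2I&B^T\\B&\frac\lambda2I\end{pmatrix}.$$

Define

$$G(t)=I+\int_0^tQ_A^Te^{2Fu}Q_A\,du,\qquad \dot M=-\tfrac12G^{-1}\dot GM,\quad M(0)=I.$$

Differentiation shows that $M^TGM=I$, so $MM^T=G^{-1}$. Substitution then verifies

$$Q(t)=e^{Ft}Q_AM(t).$$

The Gram matrix of this expression is the known Riccati solution.

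Since $Q_B$ is stationary, $FQ_B=Q_B\Lambda$. Hence

$$Q_B^TQ(t)=e^{\Lambda t}SM(t),\qquad S=Q_B^TQ_A=N_B(I+K_B^TK_A)N_A. \tag{4}$$

As $\det M>0$, the determinant of (4) always has the sign of $d(A,B)$. If $W(t)\to B$, then (4) is eventually invertible by Lemma 4.1. So compatibility is necessary.

**Convergence.** Suppose that $S$ is invertible. The eigenvalues of $F$ are those of $\Lambda$, their negatives, and $-\lambda/2$ repeated $m-n$ times. By regularity, there is $\nu>0$ below the spectrum of $\Lambda$ and above all the other eigenvalues.

Write $Q_A=Q_B(2\Lambda)^{-1}S+Q_\perp$. Then $Q_B^TQ_\perp=0$, so $e^{Ft}Q_\perp=O(e^{\nu t})$ and

$$G=S^T(2\Lambda)^{-2}e^{2\Lambda t}S+O(e^{2\nu t}).$$

With $L=2S^{-1}\Lambda e^{-\Lambda t}$, it follows that $e^{Ft}Q_AL\to Q_B$ and $L^TGL\to I$ exponentially. Thus $QQ^T\to Q_BQ_B^T$ exponentially. By (1), $\dot Q$ is integrable, so $Q\to Q_BT_{BA}$ for some orthogonal $T_{BA}$. Equation (4) gives its determinant.

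For $\lambda>0$ we have $\|K_B^TK_A\|<1$, so $d(A,B)>0$.

**Analyticity.** Fix a regular $B_0$. Equations (2) and (3) extend holomorphically to complex $W,B$ near $B_0$. The operator $E\mapsto N^2E+EW^TN^{-2}W$ is positive definite at $W=B_0$, so its Hermitian part remains uniformly positive nearby.

For complex $(W(0),B)$ sufficiently near $(B_0,B_0)$, the norm $\|E\|_F$ therefore decreases at a uniform exponential rate, and the solution stays in this neighbourhood. Since $\omega=O(\|E\|)$, the frame converges uniformly, and its limit is holomorphic in the data. Composing with the analytic flow (1) over a fixed long time proves analyticity at every compatible pair. ∎

### A.3 Symmetries

We use three direct consequences of (1).

- **(S1)** For orthogonal $U,V$, replacing every task $\Sigma$ by $U\Sigma V^T$ conjugates the change of frame by $U$.
- **(S2)** If the last $m-n$ columns of the initial function and of all tasks vanish, the dynamics are those of the square network.
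- **(S3)** In a square network, the layer swap sends $Q_A$ to $Q_{A^T}R_A$, where $Q_{A^T}$ is formed with $-\lambda$ and $R_A$ is orthogonal. It therefore conjugates the transformations of all loops based at $A$ by the same matrix.

## Appendix B The Drift Group

Start at $Q_A$, train on $B$ for time $\ell$, and then relearn $A$. Write the result as $Q_AH_\ell(A,B)$. We allow finite $\ell$ when $\lambda>0$. For every λ we also allow $\ell=\infty$, which means $H_\infty=T_{AB}T_{BA}$. By Lemma 4.2, $H_\ell$ is an analytic map from the open set of compatible pairs to $SO(n)$.

Call $(A,B)$ *good* if $H_\ell(A,\cdot)$ is a submersion at $B$.

### B.1 Nearby tasks

**Lemma B.1.** *Let $m=n$, and let $A$ be diagonal with distinct positive entries. Then $(A,A+\epsilon I)$ is good for all sufficiently small $\epsilon>0$.*

*Proof.* At $Q_A$, write $W_1=x=\operatorname{diag}(x_i)$, $W_2=y=\operatorname{diag}(y_i)$ and $\Lambda_A=\operatorname{diag}(\mu_i)$. These entries are positive and the $\mu_i$ are distinct. Set

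$$\kappa_{ij}=y_i^2+x_j^2=\mu_i+\mu_j.$$

Let $B=A+D$, and write $Q=Q_A+\delta$ along the loop. By (1), $Q^T\dot Q$ is symmetric. Integrating this fact over both legs gives

$$2\Lambda_A(H_\ell-I)-2(H_\ell-I)^T\Lambda_A=\oint(d\delta^T\delta-\delta^Td\delta). \tag{5}$$

On each leg, (3) gives $\dot E_{ij}=-\kappa_{ij}E_{ij}+O(\|D\|\|E\|)$. For some $c>0$, the error $E$ is therefore $O(\|D\|e^{-ct})$ and differs from its linearization in $D$ by $O(\|D\|^2e^{-ct})$. At a cost of $O(\|D\|^3)$ in (5), we may thus substitute

$$\delta=\begin{pmatrix}Z^Ty\\Zx\end{pmatrix},\qquad Z_{ij}=\frac{D_{ij}}{\kappa_{ij}}f_{\kappa_{ij}}.$$

Here $f_\kappa=1-e^{-\kappa t}$ on the outward leg, and $f_\kappa=(1-e^{-\kappa\ell})e^{-\kappa t}$ on the return leg.

Write $H_\ell=e^\Theta$ with $\Theta=O(\|D\|)$ skew. The left side of (5) is $2(\Lambda_A\Theta+\Theta\Lambda_A)+O(\|\Theta\|^2)$. Hence $\Theta=\Omega(D)+O(\|D\|^3)$, where

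$$\Omega(D)_{ij}=\sum_kc_{ijk}\big(y_iy_jD_{ik}D_{jk}+x_ix_jD_{ki}D_{kj}\big),$$

$$c_{ijk}=\frac{1}{2\kappa_{ij}\kappa_{ik}\kappa_{jk}}\oint\big(f_{\kappa_{jk}}\,df_{\kappa_{ik}}-f_{\kappa_{ik}}\,df_{\kappa_{jk}}\big).$$

The logarithmic derivative of $f_\kappa$ is $\kappa/(e^{\kappa t}-1)$ on the first leg and $-\kappa$ on the second. Both decrease strictly in $\kappa$. So $c_{ijk}$ has the sign of $\mu_j-\mu_i$ for every $k$.

At $D=I$ and for $i<j$, the differential of $\Omega_{ij}$ involves only $dD_{ij}$ and $dD_{ji}$. The coefficient of $dD_{ij}$ is

$$y_iy_jc_{ijj}+x_ix_jc_{iji}\ne0.$$

Thus $d\Omega_I$ maps onto the skew matrices. By analyticity, $d\Theta_{\epsilon I}=\epsilon\,d\Omega_I+O(\epsilon^2)$, which is also onto for small $\epsilon$. ∎

### B.2 Arbitrary tasks

**Lemma B.2.** *Almost every compatible pair is good.*

*Proof.* The pairs that are not good form the zero set of an analytic function, the sum of the squared maximal minors of the differential. It suffices to find a good pair in every connected component of the compatible pairs. By Lemma B.1, (S1) and (S2), there are good pairs arbitrarily near every regular $(A,A)$.

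*Case $\lambda>0$.* All pairs are compatible, so there is only one component.

*Case $\lambda=0$.* Given a compatible pair $(A,B)$, train from $B$ to $A$. By Appendix A.2, $Q(t)$ keeps rank $n$. Since $W_1W_1^T=W_2^TW_2=Q^TQ/2$, so does $W(t)$. Training from $W(t)$ converges to $A$, so $(A,W(t))$ is compatible. This path joins $(A,B)$ to $(A,A)$.

*Case $\lambda<0$.* By (S3) and the first case, good pairs are dense among compatible square pairs. By (S1) and (S2), it is enough to join $(A,B)$ to a pair with a common row space.

We deform $K_B$, keeping its singular values above one and $d$ nonzero. Let $P=-K_A(K_A^TK_A)^{-1}$. Then $\|P\|<1$, and for every $K$,

$$I+K^TK_A=(K-P)^TK_A.$$

Along $K(r)=P+r(K_B-P)$ with $r\ge1$, the determinant is $r^nd(A,B)$. For unit vectors $v$,

$$\|K(r)v\|\ge r\|K_Bv\|-(r-1)\|Pv\|>1.$$

Let $\Pi$ be the orthogonal projection onto the column space of $K_A$. Since $d(A,B)\ne0$, the matrix $\Pi(K_B-P)$ has rank $n$. For large $r$, all singular values of $\Pi K(r)$ therefore exceed one.

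Now shrink $(I-\Pi)K(r)$ linearly to zero. The singular values stay above one and the determinant is unchanged. The final task has the same row space as $A$. ∎

**Lemma B.3.** *For almost every compatible $(A,B)$, the powers of $H_\ell(A,B)$ are dense in a maximal torus. For almost every $(A,B,C)$ with $B$ and $C$ compatible with $A$, the matrices $H_\ell(A,B)$ and $H_\ell(A,C)$ generate a dense subgroup of $SO(n)$.*

*Proof.* Submersions pull null sets back to null sets. By Lemma B.2 and Fubini's theorem, it suffices to prove the assertions for independent Haar-distributed $g,g'\in SO(n)$. We recall the classical argument.

Almost surely, the rotation angles of $g$ together with $2\pi$ are rationally independent. Its powers are then dense in a maximal torus. The Lie algebra $\mathfrak h$ of a closed subgroup containing this torus is the sum of the torus algebra and some root planes, so there are finitely many possibilities.

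Each such $\mathfrak h$ is its own normalizer in $\mathfrak{so}(n)$. If it is proper, its normalizer in $SO(n)$ has lower dimension and measure zero. Almost surely $g'$ avoids all these normalizers. The closed group generated by $g,g'$ then has full Lie algebra and equals $SO(n)$. ∎

### B.3 Proof of Theorem 4.3

For $p=2$, the loops give exactly the nonnegative powers of $H_\infty(\Sigma_1,\Sigma_2)$. Lemma B.3 proves part 1.

For $p\ge3$, the same lemma gives $SO(n)\subseteq\mathcal G$. The determinant of a loop is the product of the signs of $d$ along it. Triangulating from $\Sigma_1$ shows that all loops are positive exactly when all triangles are positive. This proves part 2.

For part 3, the transformations between successive returns are independent copies of a discrete random element $g$. Its possible values generate $\mathcal G$ topologically. They include $I$, since $\Sigma_1$ can be drawn twice in a row.

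Let $\psi$ be a finite-dimensional unitary representation of $\mathcal G$ with no nonzero fixed vector. If $\|\mathbb E\psi(g)v\|=\|v\|$, strict convexity forces $\psi(g)v=v$ for every possible $g$, so $v=0$. Hence $\|\mathbb E\psi(g)\|<1$. Applying this to the nontrivial irreducible representations proves convergence to Haar measure, by the Peter–Weyl theorem. Applying it to the defining representation proves exponential decay of the mean.

It remains to locate the negative triangles. For $\lambda\ge0$, we have $\|K_B^TK_A\|\le1$ and hence $d\ge0$. For square networks with $\lambda<0$, (S3) shows that every loop has determinant one.

In the delayed rich case, for $j=0,1,2$, let $O_j$ have rows

$$e_1,\ \dots,\ e_{n-1},\qquad \cos(2\pi j/3)\,e_n+\sin(2\pi j/3)\,e_{n+1}.$$

Since $K_{sO_j}=\chi_sO_j^T$, distinct $i,j$ give

$$d(sO_i,sO_j)=(1+\chi_s^2)^{n-1}(1-\chi_s^2/2).$$

This is negative for $0<s<\sqrt2\,|\lambda|$. The inequalities survive small perturbations, and further tasks can be placed near $sO_0$. ∎

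### B.4 Proof of Theorem 4.4

**Contraction.** The matrix $K=K_W=W_1^TW_2^{-1}$ obeys

$$\dot K=\Sigma^T-\lambda K-K\Sigma K.$$

Choose $\rho<1$ with $(1-\rho^2)\max_a\|\Sigma_a\|<\lambda\rho$. Take it large enough that $\mathcal B=\{\|K\|\le\rho\}$ contains the initial state and $K_*:=K_{\Sigma_1}$. On the boundary of $\mathcal B$, each pair of top singular vectors satisfies

$$u^T\dot Kv=(1-\rho^2)\,v^T\Sigma u-\lambda\rho<0.$$

So $\mathcal B$ is forward invariant.

Two solutions in $\mathcal B$ driven by the same tasks satisfy

$$K-K'=e^{-\lambda t}\,\Phi\,(K(0)-K'(0))\,\Psi,$$

where $\dot\Phi=-K\Sigma\Phi$, $\dot\Psi=-\Psi\Sigma K'$, and both start at the identity. For $P=I-KK^T$,

$$\dot P=-K\Sigma P-P(K\Sigma)^T+2\lambda KK^T.$$

Thus $I\succeq P(t)\succeq\Phi P(0)\Phi^T$, which gives $\|\Phi\|^2\le(1-\rho^2)^{-1}$. The transposed argument gives the same bound for $\Psi$. Therefore

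$$\|K(t)-K'(t)\|\le\frac{e^{-\lambda t}}{1-\rho^2}\,\|K(0)-K'(0)\|. \tag{6}$$

For a word $w$ of task indices, read in time order, let $\phi_w(K)$ be the final state and $c_w(K)\in SO(n)$ the change of frame. The maps for single letters are smooth on $\mathcal B$. Summing (6) over the letters shows that the maps $c_w$ have a common Lipschitz constant.

**Equidistribution.** Let $q_a$ be the task probabilities, and let $\psi$ be a nontrivial irreducible unitary representation of $SO(n)$. On continuous matrix-valued functions on $\mathcal B$, define

$$(\mathcal Lf)(K)=\sum_aq_a\,f(\phi_aK)\,\psi(c_a(K)).$$

This operator does not increase $\|f\|_\infty=\max_K\|f(K)\|_F$. The functions

$$(\mathcal L^kI)(K)=\mathbb E\big[\psi(R_kR_0^T)\mid K(0)=K\big]$$

are uniformly Lipschitz, and their norms decrease to some $\nu\ge0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a function $f$. It satisfies $\|\mathcal L^rf\|_\infty=\nu$ for all $r\ge0$.

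Choose $K$ with $\|\mathcal L^{2j+1}f(K)\|_F=\nu$. By strict convexity, the matrices $f(\phi_wK)\psi(c_w(K))$ for words of length $2j+1$ are all equal and have norm $\nu$.

Compare the words $1^jb1^j$ and $1^{2j+1}$, and cancel the unitary factor from their first $j$ letters. With $K_j=\phi_{1^j}(K)$, this gives

$$f(\phi_{b1^j}K_j)\,\psi(c_{b1^j}(K_j))=f(\phi_{1^{j+1}}K_j)\,\psi(c_{1^{j+1}}(K_j)).$$

By (6), $K_j\to K_*$. The common Lipschitz bound lets us pass to the limit:

$$f(K_*)\,\psi\big(H_\ell(\Sigma_1,\Sigma_b)\big)=f(K_*),\qquad \|f(K_*)\|_F=\nu.$$

By Lemma B.3, $f(K_*)\psi(g)=f(K_*)$ for all $g\in SO(n)$. Averaging over $g$ gives $f(K_*)=0$, so $\nu=0$. The Peter–Weyl theorem completes the proof. ∎

## Appendix C Rich and Lazy Drift

### C.1 Proof of Theorem 5.1

Use the notation of Appendix A.2. Here $N_A$, $N_B$ and $\Lambda$ are scalar matrices, $K_A=\chi_aO_A^T$ and $K_B=\chi_bO_B^T$.

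The symmetric matrix $F$ has at most three distinct eigenvalues, so $e^{2Fu}$ is a linear combination of $I$, $F$ and $F^2$. Direct multiplication shows that $Q_A^TF^jQ_A$, for $j=0,1,2$, lies in the span of $I$, $C+C^T$ and $C^TC$. These symmetric matrices commute because $C$ is normal. All the $G(t)$ therefore commute, and $M=G^{-1/2}$.

The matrix $S$ is a positive multiple of $I+\chi_a\chi_bC$, so $S^TS$ lies in the same span. Equation (4) becomes

$$Q_B^TQ(t)=\mathrm{polar}(S)\cdot e^{\Lambda t}(S^TS)^{1/2}G^{-1/2},$$

and the second factor is symmetric positive definite. The left side thus has polar factor $\mathrm{polar}(S)$ at all times. Its limit is $2\Lambda T_{BA}$, whose polar factor is $T_{BA}$. ∎

### C.2 Proof of Theorem 5.2

**The bound.** Put $D=B-A$. By (3), $E=\Phi D\Psi$, where $\dot\Phi=-N^2\Phi$, $\dot\Psi=-\Psi W^TN^{-2}W$, and both start at the identity. Since $N^2\succeq\lambda I$, we obtain $\|E(t)\|\le e^{-\lambda t}\|D\|$.

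The solution of $N\omega+\omega N=Y$ is $\int_0^\infty e^{-uN}Ye^{-uN}du$. So (2) gives $\|\omega\|\le\|E\|\|W\|/\lambda$, and

$$\|T_{BA}-I\|\le\frac1\lambda\int_0^\infty2se^{-\lambda t}\big(s+2se^{-\lambda t}\big)\,dt=\frac{4s^2}{\lambda^2}.$$

**The expansion.** Let $\varepsilon=\lambda^{-2}$, and let primes denote derivatives in $u=\lambda t$. Since $N^2=\lambda(I+\varepsilon WW^T+O(\varepsilon^2))$, equation (3) reads

$$W'=E+\varepsilon L_W(E)+O(\varepsilon^2\|E\|),\qquad L_W(E)=WW^TE+EW^TW.$$

Solving (3) for $E$ in terms of $W'$ and substituting in (2) gives

$$R'R^T=\varepsilon\,W'\wedge W+\varepsilon^2\mathcal A_W(W')+O(\varepsilon^3\|W'\|). \tag{7}$$

Here $\mathcal A$ is a one-form in $W$ that does not depend on the task.

Duhamel's formula and the bound on $E$ give

$$W=W_0+\varepsilon Z+O(\varepsilon^2e^{-u/2}),\qquad W_0=B-e^{-u}D,\qquad Z=e^{-u}\int_0^uL_{W_0(v)}(D)\,dv.$$

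The derivative of the remainder obeys the same bound.

The leading term of (7) is $\varepsilon e^{-u}B\wedge A$, which has a fixed direction. Commutators of (7) at different times thus contribute only $O(\varepsilon^3)$ to $\log T_{BA}$. Since $Z$ vanishes at both endpoints, integration by parts gives

$$\int_0^\infty(Z'\wedge W_0+W_0'\wedge Z)\,du=2\int_0^\infty W_0'\wedge Z\,du=D\wedge\int_0^1r\,L_{B-rD}(D)\,dr.$$

Consequently,

$$\log T_{BA}=\varepsilon\,B\wedge A+\varepsilon^2\Big(D\wedge\int_0^1r\,L_{B-rD}(D)\,dr+\int_{[A,B]}\mathcal A\Big)+O(\varepsilon^3). \tag{8}$$

Exchanging $A$ and $B$ changes the signs of the first term and of the line integral, and replaces the weight $r$ by $1-r$. The coefficient of $\varepsilon^2$ in $T_{AB}T_{BA}$ is therefore

$$D\wedge\int_0^1L_{B-rD}(D)\,dr=\tfrac12\Big[DD^T,\ \tfrac14(A+B)(A+B)^T+\tfrac1{12}DD^T\Big]=\beta(A,B).$$

We used that $D\wedge(DY)=0$ and $D\wedge(YD)=\frac12[DD^T,Y]$ for symmetric $Y$. ∎

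### C.3 Proof of Theorem 5.3

Put $\bar\Sigma=\mathbb E\Sigma$, $\xi_a=\Sigma_a-\bar\Sigma$ and $g_a=\exp(\varepsilon\,\xi_a\wedge\bar\Sigma)$. By (8), there are skew matrices $\Gamma_{ba}$ with

$$\tilde T_{ba}:=g_b^{-1}T_{\Sigma_b\Sigma_a}g_a=\exp\big(\varepsilon\,\xi_b\wedge\xi_a+\varepsilon^2\Gamma_{ba}+O(\varepsilon^3)\big).$$

Applying Theorem 5.2 to $\tilde T_{ab}\tilde T_{ba}$ gives $\Gamma_{ab}+\Gamma_{ba}=\beta(\Sigma_a,\Sigma_b)$. Hence $\mathbb E\Gamma=\frac12\mathbb E\beta$.

Let $a_0,a_1,\dots$ be the drawn indices. The product of the first $k$ matrices $\tilde T$ is $\tilde R_k=g_{a_k}^{-1}R_kg_{a_0}$. It differs from $R_k$ by $O(\varepsilon)$, uniformly in $k$.

Fix a finite-dimensional unitary representation $\psi$ of $SO(n)$. The matrices $J_{ba}=d\psi(\xi_b\wedge\xi_a)$ average to zero over either index, and

$$\psi(\tilde T_{ba})=I+\varepsilon J_{ba}+\varepsilon^2\big(\tfrac12J_{ba}^2+d\psi(\Gamma_{ba})\big)+O(\varepsilon^3).$$

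The conditional means $v_k(b)=\mathbb E[\psi(\tilde R_k)\mid a_k=b]$ have norm at most one and satisfy

$$v_{k+1}(b)=\sum_aq_a\,\psi(\tilde T_{ba})\,v_k(a).$$

Write $v_k(b)=u_k+w_k(b)$, with $u_k=\mathbb E\psi(\tilde R_k)$. Then $w_0=0$, and the vanishing average over $a$ gives $\|w_{k+1}\|\le c\varepsilon\|w_k\|+c\varepsilon^2$. So $w_k=O(\varepsilon^2)$ uniformly in $k$. Averaging the recursion over $b$ now yields

$$u_{k+1}=(I+\varepsilon^2\mathcal M)u_k+O(\varepsilon^3),\qquad \mathcal M=\tfrac12\mathbb EJ^2+\tfrac12d\psi(\mathbb E\beta).$$

It follows that $u_{\lfloor\sigma/\varepsilon^2\rfloor}\to e^{\sigma\mathcal M}$. By Itô's formula, this is $\mathbb E\psi(\mathsf R_\sigma)$. The Peter–Weyl theorem gives convergence in law. ∎

## Appendix D Applications

**Proof of Corollary 6.1.** If two tasks are diagonal in the same input and output bases, the weights remain diagonal when training from one to the other. Since $\lambda>0$, the diagonal entries of $W_2$ cannot vanish, so $T=I$.

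Choose a singular value decomposition $A=USV^T$, with $V$ of size $m\times n$, and put $O=UV^T$. Take $s$ large enough that $\chi_s^2\ge\sqrt3/2$. For $P\in SO(n)$, train along

$$A\to sO\to sPO\to sP^2O\to sP^3O\to0\to A.$$

The first step and the last two have $T=I$. By Theorem 5.1, the loop multiplies the hidden frame by $\mathrm{polar}(I+\chi_s^2P)^3$.

The function $\varphi\mapsto\arg(1+\chi_s^2e^{i\varphi})$ has range $[-\arcsin\chi_s^2,\ \arcsin\chi_s^2]$, which contains $[-\pi/3,\pi/3]$. Decompose $R$ into planar rotations with angles in $[-\pi,\pi]$. On each plane, choose the angle of $P$ so that this function equals one third of the angle of $R$. Let $P$ fix any remaining direction. The loop then produces exactly $R$. ∎
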